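# The Sample Complexity of Learning Nash Equilibria to Any Accuracy under Mean-Field Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A global agent cooperates with $n$ homogeneous local agents and sees the states of only $k$ of them at each step. Anand and Karmarkar (2026) learn a $\tilde O(1/\sqrt k)$-approximate Nash equilibrium of this game, using a number of samples exponential in $k$ or in the number of local states. We remove both the accuracy floor and the exponential cost. For every $k$, $n$, $\epsilon$ and initial distribution, we learn an $\epsilon$-Nash equilibrium in the same policy classes from

$$\tilde O\left(\frac{|\mathcal S_g|^2|\mathcal A_g|}{(1-\gamma)^3\epsilon^2}+\frac{k\,|\mathcal S_g||\mathcal S_l|^2|\mathcal A_l|}{(1-\gamma)^4\epsilon^2}\right)$$

simulated transitions. The output is also $\epsilon$-optimal among all pairs of policies in these classes. For $k\le 1/(1-\gamma)$ and large $n$, we prove a lower bound that matches in every parameter, up to logarithms. For much larger $k$, we reduce the factor $k$ in the upper bound.

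## 1 Introduction

A controller that serves a large population can rarely watch all of it. A dispatcher polls a few robots before allocating a resource, and a server hears from a few clients before broadcasting an update. Anand and Karmarkar [1] model such systems as a cooperative Markov game. At each step a global agent sees its own state and the states of $k$ randomly chosen local agents. Each local agent sees its own state and the global state. All policies are memoryless.

Write $H=1/(1-\gamma)$, and let $S_g,S_l,A_g,A_l$ be the numbers of global and local states and actions. With rewards scaled to $[0,1]$, the main theorem of [1] (Theorem 4.8 there) gives a $2\eta$-approximate Nash equilibrium, where

$$\eta=2H^2\left(\sqrt{\frac{\ln(2S_lA_g\sqrt k)}{2k}}+\frac5{\sqrt k}\right).\tag{1}$$

Better accuracy thus requires more communication. Since values lie in $[0,H]$, the guarantee is informative only when $k$ exceeds $H^2$. The sample bound is also exponential in $k$ or in $S_l$. We ask whether equilibria can be learned accurately at a *fixed* communication budget, and how many samples this takes.

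**Contributions.** We show that any accuracy is attainable for any $k\ge1$, and we determine the sample complexity when $k\le H$. The table omits logarithmic factors.

| | Accuracy | Samples |
|---|---|---|
| [1, Theorem 4.8] | $2\eta$ | $H^6S_g^2A_gA_l\min\{S_l^5k^{2S_l+4.5},\,k^{6.5}S_l^k\}$ |
| Corollary 4.2 | $2\eta$ | $k\,(S_g^2A_g+S_gS_l^2A_l)$ |
| Theorem 4.1, all $k$ | any $\epsilon$ | $(H^3S_g^2A_g+\kappa H^4S_gS_l^2A_l)/\epsilon^2$, where $\kappa\le k$ |
| Theorem 4.4, $k\le H$ | $\epsilon$ | at least $(H^3S_g^2A_g+kH^4S_gS_l^2A_l)/\epsilon^2$ |

The lower bound is the main technical contribution. It holds for every adaptive learner, including one that is content with a poor equilibrium. It shows that the quadratic dependence on the state spaces, the fourth power of the horizon, and the factor $k$ are all necessary. In particular, observing more agents can make learning harder.

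**Proof framework.** The upper bound estimates the two single-agent kernels once and plans in the estimated game. The analysis follows only the agents that are actually observed, which removes all dependence on $n$. For the lower bound, we construct games in which one rare observation changes the value by nearly order $H$. We arrange that the global agent has a dominant policy, so every approximate equilibrium must solve a hard statistical selection problem.

### 1.1 Related Work

**Subsampling in large populations.** The $k$-agent subsystem and its Lipschitz property come from Anand and Qu [2] and Anand, Karmarkar and Qu [3]. A graphon version appears in [4]. These works bound the gap to a centralized optimum by $\tilde O(1/\sqrt k)$. To our knowledge, [1] is the best previous guarantee for the equilibrium problem, and no sample lower bound was known for it.

**Model-based learning.** Estimating the factors of a structured model goes back to Kearns and Koller [5]. For an MDP with $S$ states and $A$ actions, plug-in planning attains the minimax rate $\tilde\Theta(SAH^3/\epsilon^2)$ [6, 7]. Wu, Zurek, Wang and Xie [8] analyze it for fully observed weakly coupled MDPs. We use the same algorithmic principle.

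**Partial observability.** Jordan and Kamgarpour [9] give quasi-polynomial guarantees for partially observable potential games with decoupled dynamics. Lee, Agarwal, Dann and Zhang [10] prove a lower bound for POMDPs in which a hidden bit must be guessed from a weakly biased observation. Our instances contain a step of this kind. Their decision trees are a standard device in MDP lower bounds [11].

**Nonsmooth functionals.** The hardness of estimating an $\ell_1$ norm, and its proof by moment matching, are due to Lepski, Nemirovski and Spokoiny [12] and Cai and Low [13]. Jiao, Han and Weissman [14] treat discrete distributions. We use the priors of [13].

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between lines. We write $\pm$ for the set $\{+1,-1\}$, and $\tilde O$ hides logarithms of parameters other than $n$.

The model is that of [1]. The state is $s=(s_g,s_1,\dots,s_n)\in\mathcal S_g\times\mathcal S_l^n$. Given the actions, the agents move independently according to

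$$s_g'\sim P_g(\cdot\mid s_g,a_g),\qquad s_i'\sim P_l(\cdot\mid s_i,s_g,a_i).$$

The common reward is $r_g(s_g,a_g)+\frac1n\sum_i r_l(s_i,s_g,a_i)$. We call $M=(P_g,P_l)$ the *model*, and each conditional distribution above a *row*.

**Policy classes.** At each step $t$ a new uniformly random $k$-subset $\Delta_t\subseteq[n]$ is drawn. A global policy $\pi_g\in\Pi_g$ maps $s_g$ and the multiset $s_{\Delta_t}$ to a distribution on $\mathcal A_g$. The local agents share a policy $\pi_l\in\Pi_l$, which maps $(s_i,s_g)$ to a distribution on $\mathcal A_l$. Let $V_M^\pi(s)$ be the expected $\gamma$-discounted return. For an arbitrary initial distribution $\rho$, put $J_M(\pi)=\mathbb E_{s\sim\rho}V_M^\pi(s)$.

**Assumption 2.1 (Finite spaces and bounded rewards).** All state and action spaces are finite, $r_g,r_l\ge0$, and $r_g+r_l\le1$ pointwise.

**Definition 2.2 ($\epsilon$-Nash equilibrium).** A pair $\pi=(\pi_g,\pi_l)$ is an $\epsilon$-Nash equilibrium if, for all $\pi_g'\in\Pi_g$ and $\pi_l'\in\Pi_l$,

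$$J_M(\pi_g',\pi_l)\le J_M(\pi)+\epsilon\quad\text{and}\quad J_M(\pi_g,\pi_l')\le J_M(\pi)+\epsilon.$$

This is the two-player game analyzed in [1], whose potential argument also uses a fixed initial distribution. Fixing it is necessary: the inequalities cannot in general hold at all initial states at once (Remark A.2). Definition 2.4 of [1] instead lets one local agent deviate alone. Corollaries 4.2 and 4.3 cover that notion too.

**Learning protocol.** The learner knows $n,k,\gamma,\rho$ and the rewards. A *query* names a row and returns one independent draw from it. Queries may be adaptive. A simulated transition of a $k$-agent subsystem amounts to $k+1$ queries.

## 3 Algorithmic Approach: Plug-in MARL

### 3.1 Overview of Approach

Because the reward is common, a pair that nearly maximizes $J_M$ is an approximate equilibrium. We therefore maximize the value in an estimated model. The difficulty is that a global policy can amplify a small error in $P_l$, since it reacts to $k$ agents at every step.

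We control this amplification by comparing with the optimal value of the $k$-agent subsystem. That value is insensitive to errors in $P_l$, and a best response falls short of it by at most

$$\omega=H^2\sqrt{\frac{\ln A_g}{2k}}.$$

Only this shortfall is subject to amplification. If $\epsilon\ge2\omega$, we can ignore it altogether.

### 3.2 Algorithm Description

**Definition 3.1 (Subsystem).** Fix $M$ and $\pi_l$. The *subsystem* is the MDP in which the global agent fully observes and controls a system with $k$ local agents following $\pi_l$. Its reward is $r_g$ plus the average of their $k$ local rewards. Let $Q_k$ and $V_k$ be its optimal value functions, and set

$$\Phi_M^{\pi_l}(s)=\mathbb E_\Delta V_k(s_g,s_\Delta).$$

The *greedy policy* plays $\arg\max_aQ_k(s_g,s_\Delta,a)$, breaking ties in a fixed order.

Put $\iota=\ln\big(2(S_g^2A_g+S_gS_l^2A_l)/\delta\big)$ and

$$\kappa=\begin{cases}\min\{k,\ H\sqrt{k\ln A_g}\}&\text{if }\epsilon<2\omega,\\ 1&\text{if }\epsilon\ge2\omega.\end{cases}$$

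> **Algorithm 1** `PLUGIN-MARL`
>
> 1. Query each row of $P_g$ exactly $\lceil10^3H^3S_g\iota/\epsilon^2\rceil$ times, and each row of $P_l$ exactly $\lceil10^3\kappa H^4S_l\iota/\epsilon^2\rceil$ times. Let $\hat M=(\hat P_g,\hat P_l)$ be the empirical model.
> 2. If $\epsilon<2\omega$, return a maximizer of $J_{\hat M}$ over $\Pi_g\times\Pi_l$.
> 3. Otherwise, choose $\hat\pi_l$ maximizing $\mathbb E_\rho\Phi_{\hat M}^{\pi_l}$, and return it with its greedy policy in $\hat M$.

The maximizers exist by compactness and continuity. The returned policies are executed as in Section 2, with no additional memory or communication.

## 4 Theoretical Guarantees and Analysis

### 4.1 Guarantees on `PLUGIN-MARL`

**Theorem 4.1 (Equilibria of any accuracy).** *Let $1\le k\le n$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Algorithm 1 makes*

$$O\left(\frac{H^3S_g^2A_g+\kappa H^4S_gS_l^2A_l}{\epsilon^2}\,\iota\right)$$

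*queries. With probability at least $1-\delta$, its output satisfies*

$$J_M(\hat\pi)\ge\max_{\pi\in\Pi_g\times\Pi_l}J_M(\pi)-\epsilon,$$

*and is therefore an $\epsilon$-Nash equilibrium.*

The definition of $\kappa$ gives both $\kappa\le k$ and $\kappa\le\max\{1,2H^3\ln A_g/\epsilon\}$. So the sample complexity also has a polynomial bound that involves neither $n$ nor $k$.

**Corollary 4.2 (At the accuracy of [1]).** *Let $\epsilon=2\eta\le H$, with $\eta$ as in (1). Then Algorithm 1 makes $O(k(S_g^2A_g+S_gS_l^2A_l)\iota)$ queries. On the event of Theorem 4.1, moreover, neither the global agent nor any single local agent can gain more than $2\eta$ by deviating, from any initial state.*

**Corollary 4.3 (Other planners).** *Run step 1 with $\kappa=k$. With probability at least $1-\delta$, every profile in $\Pi_g\times\Pi_l^n$ has values in $M$ and $\hat M$ within $\epsilon/4$ of each other, at every state.*

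Hence any $\epsilon/2$-equilibrium of the estimated game is an $\epsilon$-equilibrium of the true game, for shared or for single-agent deviations. For example, alternating best responses can be run in $\hat M$ without further samples. We prove these three results in Appendix B.

### 4.2 A Matching Lower Bound

**Theorem 4.4 (Lower bound).** *Let $\ell=\lceil\ln(S_gS_lA_gA_lH^2/\epsilon)\rceil$. Suppose that $A_g\ge3$, $A_l\ge2$, and*

$$1\le k\le H,\qquad n\ge k^2H^3/\epsilon,\qquad \min\{S_g,S_l,H,H/\epsilon\}\ge C\ell^3.$$

*Consider a learner that makes at most $N$ queries and, on every instance with these parameters, returns an $\epsilon$-Nash equilibrium with probability at least $1/2$. Then*

$$N\ge c\left(\frac{H^3S_g^2A_g}{\ell^2\epsilon^2}+\frac{kH^4S_gS_l^2A_l}{\ell^5\epsilon^2}\right).$$

We prove this in Appendix C. Together with Theorem 4.1, it gives the minimax sample complexity in this range:

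$$\tilde\Theta\left(\frac{H^3S_g^2A_g+kH^4S_gS_l^2A_l}{\epsilon^2}\right).$$

**Remark 4.5 (Where the factors come from).** The global agent inspects about $kH$ agents within its horizon, and each has made about $H$ transitions. It can therefore notice a transition of probability $1/(kH^2)$. Our instance makes such a sighting worth order $H$, up to logarithms, which gives the factor $kH^2\cdot H^2$. The extra factor $S_l$ arises because the quality of a row is an $\ell_1$ distance, which is much harder to estimate than a mean.

## 5 Conclusion

A small communication budget restricts the available policies, but it does not limit how accurately their equilibria can be learned. Polynomially many single-agent transitions suffice for every budget. When the budget is at most the effective horizon, the number we use is optimal up to logarithms.

---

**Outline of the Appendices.** Appendix A collects background. Appendix B proves the upper bounds, and Appendix C proves the lower bound. Appendix D discusses limitations.

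## A Mathematical Background and Additional Remarks

Let $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. We use three standard facts.

**(H1)** By Cauchy–Schwarz, $\mathrm{TV}(p,q)\le h(p,q)$, and

$$|\mathbb E_pX-\mathbb E_qX|\le h(p,q)\left(\sqrt{\mathbb E_pX^2}+\sqrt{\mathbb E_qX^2}\right).$$

**(H2)** Suppose two processes draw their $i$th variables from conditional laws with $h^2\le\xi_i$, whatever the past. Then their joint laws have $h^2\le\sum_i\xi_i$. Indeed, the affinity $1-h^2/2$ is at least $\prod_i(1-\xi_i/2)$, by backward induction.

**(H3)** An empirical frequency $\hat p$ from $N$ draws satisfies $(\sqrt{\hat p}-\sqrt p)^2\le\iota/N$, except with probability $2e^{-\iota}$. This follows from the Chernoff bound and $\mathrm{KL}\ge h^2$.

**Lemma A.1 (Cai and Low [13, Lemma 1], with Bernstein's approximation theorem).** *For every even $m\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments of orders $0,\dots,m$, such that $\int|x|\,d\nu_1-\int|x|\,d\nu_0=2\delta_m$ and $\delta_m\ge c/m$.*

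**Remark A.2 (The initial distribution must be fixed).** Appendix D of [1] defines the equilibrium gap as a maximum over initial states. With shared deviations, that gap cannot always be made small, even for $k=n$. A related phenomenon for memoryless POMDP policies appears in [15].

Let all agents have states $\{0,+1,-1\}$. An agent in state $0$ chooses a sign and stays there forever. Set $r_g=0$ and $r_l=\mathbb 1\{s_i=s_g\ne0\}$. Take $n$ divisible by $4$. For $y\in\pm$, let $s^y$ have $3n/4$ local agents in state $y$ and all other agents in state $0$.

Let $x$ be the mean sign chosen by a local agent at time $0$, and pick $y$ with $xy\le0$. If $v$ is the mean sign chosen by the global agent at $s^y$, then

$$V^\pi(s^y)=\gamma H\big(\tfrac12+v(3y+x)/8\big).$$

If $yv\le2/3$, the global agent gains at least $\gamma H/12$ by always choosing $y$. Otherwise the local agents gain at least $\gamma H/12$ by doing so.

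## B Optimality of the Learned Policies

Call two models *$(\xi_g,\xi_l)$-close* if corresponding global rows have $h^2\le\xi_g$ and corresponding local rows have $h^2\le\xi_l$. In this appendix $T$ is an independent random time with $\Pr[T\ge t]=\gamma^t$. Thus $\mathbb ET\le H$ and $\mathbb E[T(T+1)]\le2H^2$.

### B.1 A Simulation Bound for All Policies

**Lemma B.1.** *If $M,M'$ are $(\xi_g,\xi_l)$-close, then for every profile $\pi\in\Pi_g\times\Pi_l^n$ and every state $s$,*

$$|V_M^\pi(s)-V_{M'}^\pi(s)|\le\sqrt{H^3\xi_g+3kH^4\xi_l}.$$

*Proof.* Let $I$ be a uniformly random local agent. The value is $H$ times the expectation of $r_g$ plus the reward of agent $I$, both taken at time $T$. This variable lies in $[0,1]$.

Condition on $T$, $I$ and $\Delta_0,\dots,\Delta_T$, whose law does not depend on the model. Up to time $T$, the global agent and the agents in $\{I\}\cup\Delta_0\cup\dots\cup\Delta_T$ evolve independently of everyone else. They make $T$ global transitions and at most $T(k(T+1)+1)$ local ones. By (H2) and averaging over $T$, the two laws of this record have $h^2\le H\xi_g+3kH^2\xi_l$. Now apply (H1). ∎

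### B.2 Comparison with the Subsystem

Fix $M$ and $\pi_l$, and write $\Phi=\Phi_M^{\pi_l}$. As in [2, 3], changing one local state changes $Q_k$ and $V_k$ by at most $H/k$. To see this, couple all other transitions. One Bellman update then turns a bound $x$ into $1/k+\gamma x$, and the fixed point is $H/k$.

At each step draw an additional, independent $k$-subset $\Delta_t'$ that no policy sees. Define

$$\Gamma_t=V_k\big(s_g(t),s_{\Delta'_t}(t)\big)-Q_k\big(s_g(t),s_{\Delta_t'}(t),a_g(t)\big)\in[0,H].$$

The next lemma adapts the telescoping argument of the performance difference lemma [16].

**Lemma B.2.** *Let $M'=(P_g,P_l')$ be $(0,\xi_l)$-close to $M$. For every $\pi=(\pi_g,\pi_l)$ and every $s$,*

$$\Big|V_{M'}^\pi(s)-\Phi(s)+\mathbb E^\pi_{M',s}\sum_{t\ge0}\gamma^t\Gamma_t\Big|\le H^2\sqrt{\xi_l}.$$

*If one local agent uses a different policy, the bound holds with $H^2/n$ added.*

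*Proof.* Fix a state $s$ and a global action $a$. Averaging the subsystem's Bellman equation over $\Delta'$ gives

$$\mathbb E_M[r+\gamma\Phi(s')\mid s,a]=\mathbb E_{\Delta'}Q_k(s_g,s_{\Delta'},a)=\Phi(s)-\mathbb E[\Gamma\mid s,a].$$

Now replace $M$ by $M'$ on the left. Each of the $k$ local transitions can be coupled to disagree with probability at most $\sqrt{\xi_l}$. Each disagreement costs at most $H/k$, so the left side changes by at most $H\sqrt{\xi_l}$.

A deviating agent lies in $\Delta'$ with probability $k/n$. In that case it changes the expression by at most $(1+\gamma H)/k=H/k$, which adds $H/n$ on average. Multiply by $\gamma^t$ and sum over $t$. ∎

**Lemma B.3.** *Under the greedy policy, $\mathbb E[\Gamma_t\mid s(t)]\le\omega/H$ at every state.*

*Proof.* Fix the state. Let $X_a=Q_k(s_g,s_\Delta,a)$, and let $\hat a$ be the greedy action for $\Delta$. Put $\bar X_a=\mathbb EX_a$. Since $\Delta'$ is an independent copy of $\Delta$,

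$$\mathbb E\Gamma=\mathbb E[X_{\hat a}-\bar X_{\hat a}]\le\mathbb E\max_a(X_a-\bar X_a).$$

Reveal the elements of $\Delta$ one at a time. Given two possible values of the next element, transposing them couples the completions so that the resulting sets differ in at most one element. Each martingale increment of $X_a$ therefore lies in an interval of length $H/k$. Hoeffding's lemma gives $\mathbb Ee^{u(X_a-\bar X_a)}\le e^{u^2H^2/(8k)}$. The usual maximal inequality now bounds the right side by $H\sqrt{\ln A_g/(2k)}$. ∎

Taking $M'=M$ in Lemma B.2, we conclude that every best response $\pi_g$ to $\pi_l$ satisfies

$$J_M(\pi_g,\pi_l)\ge\mathbb E_\rho\Phi-\omega.\tag{2}$$

**Lemma B.4.** *Let $M'$ be as in Lemma B.2, with $\xi_l\le H^{-2}$, and put $x=20kH^3\xi_l$. If $\pi$ satisfies (2), then*

$$|J_M(\pi)-J_{M'}(\pi)|\le H^2\sqrt{\xi_l}+2\sqrt{\omega x}+x.$$

*Proof.* Let $R=\sum_{t=0}^T\Gamma_t$, and let $\mathbb E,\mathbb E'$ denote expectations in $M,M'$ started from $\rho$. Then $\mathbb ER=\mathbb E\sum_t\gamma^t\Gamma_t\le\omega$.

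By Lemma B.2, the expected discounted sum of the $\Gamma_t$ is at most $2H$ from every state, in either model. Expand $R^2$. The diagonal terms contribute at most $H\,\mathbb ER$. By the Markov property, the cross terms contribute at most $4H\,\mathbb ER$. Hence $\mathbb ER^2\le5H\,\mathbb ER$, and the same holds for $\mathbb E'$.

Given $T$, the initial state and the subsets, $R$ depends on at most $2k(T+1)$ local agents. As in Lemma B.1, the two laws of their record have $h^2\le4kH^2\xi_l$. By (H1),

$$|\mathbb ER-\mathbb E'R|\le\sqrt x\,\big(\sqrt{\mathbb ER}+\sqrt{\mathbb E'R}\big).$$

So $|\sqrt{\mathbb ER}-\sqrt{\mathbb E'R}|\le\sqrt x$, which gives $|\mathbb ER-\mathbb E'R|\le2\sqrt{\omega x}+x$. Lemma B.2 completes the proof. ∎

### B.3 Proof of Theorem 4.1 and Its Corollaries

Apply (H3) to every entry of every row. With probability at least $1-\delta$, the models $M$ and $\hat M$ are $(\xi_g,\xi_l)$-close with

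$$\xi_g=10^{-3}\epsilon^2/H^3,\qquad\xi_l=10^{-3}\epsilon^2/(\kappa H^4).$$

We work on this event. By Lemma B.1, exchanging $P_g$ and $\hat P_g$ changes any value by at most $0.032\epsilon$. Let $\pi^*$ maximize $J_M$.

**Case 1: $\epsilon<2\omega$.** It suffices to show that $|J_M(\pi)-J_{\hat M}(\pi)|\le\epsilon/2$ for $\pi\in\{\pi^*,\hat\pi\}$, since $J_{\hat M}(\hat\pi)\ge J_{\hat M}(\pi^*)$.

If $\kappa=k$, Lemma B.1 bounds this difference by $0.064\epsilon$ for every profile. That estimate also proves Corollary 4.3.

Otherwise $\kappa=H\sqrt{k\ln A_g}=\sqrt2\,k\omega/H$. Here $A_g\ge2$, so $\kappa>0.8$. It follows that $\xi_l\le H^{-2}$ and $x\le\epsilon^2/(70\omega)$. Each of $\pi^*$ and $\hat\pi$ satisfies (2) in the model that it optimizes. Starting from that model, exchange the local kernels by Lemma B.4, and then exchange the global kernels. The total change is at most $(0.036+0.24+0.029+0.032)\epsilon<\epsilon/2$.

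**Case 2: $\epsilon\ge2\omega$.** Apply Lemmas B.2 and B.3 with base model $\hat M$ and $M'=(\hat P_g,P_l)$. Then exchange the global kernels. For every $\pi=(\pi_g,\pi_l)$ and every $s$, this gives

$$V_M^\pi(s)\le\Phi_{\hat M}^{\pi_l}(s)+0.064\epsilon,\qquad V_M^{\hat\pi}(s)\ge\Phi_{\hat M}^{\hat\pi_l}(s)-\omega-0.064\epsilon.\tag{3}$$

Average over $\rho$ and use the choice of $\hat\pi_l$. We obtain $J_M(\pi^*)-J_M(\hat\pi)\le\omega+0.128\epsilon\le\epsilon$. ∎

*Proof of Corollary 4.2.* By (1), $\epsilon\ge4\omega$ and $\epsilon\ge20H^2/\sqrt k$. So we are in Case 2, and $H^4/\epsilon^2\le k$. This gives the query bound. By (3) and the last clause of Lemma B.2, any single agent gains at most $\omega+0.128\epsilon+H^2/n\le\epsilon$ from any state. ∎

## C Proof of the Lower Bound

We build one family of instances for each term of Theorem 4.4. In both families, unspecified transitions are self-loops, surplus states are unreachable, and surplus actions duplicate existing ones.

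### C.1 A Selection Problem

There are $Z$ groups of $K$ arms. Arm $u$ of group $z$ has a parameter $\theta_{z,u}\in[-\tau,\tau]^d$, where $0<\tau\le1$. Write $\|\theta\|=\frac1d\sum_j|\theta_j|$.

For $y\in\pm$, a *$y$-signal* from an arm with parameter $\theta$ is a pair $(j,\sigma)\in[d]\times\pm$ drawn with probability $(1+y\sigma\theta_j)/(2d)$. A *pull* returns a $(+1)$-signal with probability $p$ and nothing otherwise. Multiplying $\sigma$ by $y$ converts this signal into a $y$-signal.

A learner pulls arms adaptively and outputs a distribution $w_z$ on the arms of each group. Its regret is

$$\mathrm{Reg}(w)=\frac1Z\sum_z\Big(\max_u\|\theta_{z,u}\|-\sum_uw_z(u)\|\theta_{z,u}\|\Big).$$

**Lemma C.1.** *Suppose $ZKd\le e^{2\ell}$, $K\ge100$ and $d\ge C\ell^3$. For any learner making at most $cZKd/(p\tau^2)$ pulls, there are parameters for which $\mathrm{Reg}(w)\ge c\tau/\ell$ with probability at least $0.9$.*

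*Proof.* Take $m=10\ell$ in Lemma A.1. In each group choose a special arm $u_z$ uniformly and independently. Draw its coordinates independently from $\nu_1$, draw those of the other arms from $\nu_0$, and multiply all coordinates by $\tau$.

By Hoeffding's inequality, with probability at least $0.99$ every norm lies within $\tau\delta_m/2$ of its mean. On that event each special arm beats the rest of its group by at least $\tau\delta_m$.

*One arm.* Let $t_0=\lfloor d/(p\tau^2)\rfloor$. We claim that the laws of $t_0$ pulls under the two priors are within $0.01$ in total variation.

Condition on which index $j$, if any, each pull returns. The law of these indices does not depend on $\theta$. If index $j$ appears $N_j$ times, its signs have density $\prod_i(1+\sigma_i\theta_j)$ relative to uniform signs. Expand this product and average over each prior. The terms of degree at most $m$ agree. By Parseval's identity, the two laws of these signs are within

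$$\Big(\sum_{i>m}\binom{N_j}{i}\tau^{2i}\Big)^{1/2}$$

in total variation. Also $\mathbb E\binom{N_j}i\le(t_0p/d)^i/i!$. Jensen's inequality and a sum over $j$ bound the total distance by $d/\sqrt{m!}\le0.01$.

*Adaptivity.* Draw each arm's sequence of outcomes in advance, and put $t_1=Kt_0/100$. Define $X_{z,u}$ as follows:

- $X_{z,u}=1$ if arm $u$ is pulled more than $t_0$ times among the first $t_1$ pulls in group $z$;
- $X_{z,u}=w_z(u)$ if arm $u$ is pulled at most $t_0$ times in total;
- $X_{z,u}=0$ otherwise.

This variable depends on arm $(z,u)$ only through its first $t_0$ outcomes. Moreover $\sum_uX_{z,u}\le K/100+1$ always. Comparing with the prior in which group $z$ has no special arm gives

$$\mathbb EX_{z,u_z}\le0.01+1/K+0.01\le0.03.$$

If group $z$ receives at most $t_1$ pulls, then $w_z(u_z)\le X_{z,u_z}$. With a budget of at most $Zt_1/100$, at most a $0.01$ fraction of the groups receive more. Hence $\mathbb E\frac1Z\sum_zw_z(u_z)\le0.04$.

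By Markov's inequality, this average is at most $1/2$ with probability at least $0.92$. So $\mathrm{Reg}(w)\ge\tau\delta_m/2$ with probability at least $0.9$ under the prior, and therefore for some fixed parameters. ∎

The norm has the following interpretation. Let $y$ be a uniform sign. Draw an arm from a distribution $w_y$, observe a $y$-signal from it, and guess a sign $e$ whose conditional mean is a function $\bar e(j,\sigma)$ of the signal. With $w=(w_++w_-)/2$,

$$\mathbb E[ye]=\sum_uw(u)\sum_{j,\sigma}\frac{\sigma\theta_{u,j}\,\bar e(j,\sigma)}{2d}\le\sum_uw(u)\|\theta_u\|.\tag{4}$$

Choosing the best arm and guessing $\sigma\operatorname{sgn}\theta_{u,j}$ gives $\mathbb E[ye\mid y]=\max_u\|\theta_u\|$ for both values of $y$.

### C.2 Passing to an Infinite Population

In our instances the initial local states are i.i.d. given $s_g(0)$. Define the *limit game* by letting every sample consist of $k$ new agents, each run independently from time $0$ along the realized global states. The local reward is that of one further new agent. Write $\bar J$ for the value of this game.

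**Lemma C.2.** *For all $\pi\in\Pi_g\times\Pi_l$, we have $|J_M(\pi)-\bar J(\pi)|\le k^2H^3/n\le\epsilon$.*

*Proof.* Represent the local reward at time $t$ by that of a uniformly random agent $I$. Conditioned on $\Delta_0,\dots,\Delta_t,\{I\}$ being pairwise disjoint, the reward has the same law in both games. Disjointness fails with probability at most $\binom{t+2}2k^2/n$. Finally, $\sum_t\gamma^t\binom{t+2}2=H^3$. ∎

### C.3 The Recall Game

Both families end in a subgame that makes a hidden sign $y$ valuable, although a sample may reveal little about it. Fix $\beta\in(0,1]$. Given $y$, each local agent independently starts as:

- an idle *player*, with probability $1/4$;
- an *informer* of type $\varsigma\in\pm$, with probability $(1+\beta y\varsigma)/(8k)$ for each type, storing the bit $+1$;
- a *scout*, with probability $1/2$;
- *blank*, otherwise.

Players and informers do not change until the recall game begins. The recall game in mode $e\in\pm$ repeats the following three global states forever.

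1. **show$(e,b)$**, where $b$ is a new uniform sign. Informers of type $e$ store $b$. Each idle player, with probability $1/H$, becomes active and stores $b$. All scouts, whatever their current state, become blank.
2. **ask$(e)$**. The global agent chooses a sign $a$.
3. **answer$(e,a)$**. Active players storing $a$ become permanent winners. The other active players become blank.

The only reward in this subgame is $r_l=1$ for a winner. Local actions have no effect. The subgame uses ten global states and nine local states.

The *echo rule* answers with the bit of any active player or type-$e$ informer in the sample, and answers $+1$ if there is none. Let $W_{y,e}(\pi_g)$ be the value of the recall game in the limit game. It depends on neither the local policy nor the earlier play.

**Lemma C.3.** *There are numbers $W_0$ and $W_1\ge c\beta H$, depending only on $k,H,\beta$, such that*

$$0\le W_{y,e}(\pi_g)\le W_0+W_1ye\le H.$$

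*The echo rule attains $W_0+W_1ye$ for all $y$ and $e$.*

*Proof.* An agent is active in round $i\ge0$ with probability $x_i=\gamma^i/(4H)$. Therefore

$$W_{y,e}(\pi_g)=\sum_{i\ge0}x_i\gamma^{3i+3}H\,\Pr[a_i=b_i].$$

A sample with no active player and no type-$e$ informer is independent of $b_i$. Hence

$$\Pr[a_i=b_i]\le1-\frac12\Big(1-x_i-\frac{1+\beta ye}{8k}\Big)^k,$$

with equality for the echo rule. The resulting bound depends only on $ye$, which defines $W_0$ and $W_1$.

Since $k\le H$, we have $x_i+(1+\beta)/(8k)\le1/(2k)$. Changing $ye$ from $-1$ to $+1$ therefore decreases the $k$th power by at least $\frac\beta4(1-\frac1{2k})^{k-1}\ge\frac\beta8$. Thus

$$W_1\ge\frac\beta{32}\cdot\frac{\gamma^3}{4(1-\gamma^4)}\ge\frac{\gamma^3\beta H}{512}.\qquad∎$$

### C.4 Hardness of Learning the Global Kernel

**Construction.** Take $\beta=1$, so that every informer has type $y$. Scouts play no role. Use a complete binary tree of depth $q=\lfloor\log_2(S_g/16)\rfloor$, and let

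$$Z=1,\qquad K=2^qA_g,\qquad d=\lfloor S_g/4\rfloor,\qquad p=1/H.$$

The global agent starts at $(\text{root},y)$, with $y$ uniform. At an internal state $(v,y)$, its action selects a child of $v$. The arms are the leaf–action pairs. At a leaf, with probability $p$, the global state becomes a $y$-signal $(j,\sigma)$ from the chosen arm. Otherwise it stays in place.

The signal state does not record $y$. There the global agent chooses $e\in\pm$, and the recall game starts in mode $e$. There are no earlier rewards. The construction uses at most $3S_g/4+10\le S_g$ global states, and each query can be answered with at most one pull.

**Analysis.** In the limit game, the samples before the recall game are i.i.d. given $y$. So the arm that produces the signal has a law $w_y$ determined by $\pi_g$ alone. Put $w=(w_++w_-)/2$.

The time $T\ge1$ spent at the leaf is geometric with mean $H$, and it is independent of $(y,e)$. By Lemma C.3,

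$$\bar J(\pi)\le\mathbb E[\gamma^{q+T+1}]\,(W_0+W_1\mathbb E[ye]).$$

The first factor equals $\gamma^{q+2}/(1+\gamma)$, which is at least $c$ because $q\le2\ell\le H/2$.

With probability $\chi=(1-\frac1{4k})^k\ge3/4$, the sample seen at the signal state contains no informer. It is then independent of $y$ and of the signal. By (4),

$$\mathbb E[ye]\le1-\chi+\chi\sum_uw(u)\|\theta_u\|.$$

Consider the policy that selects the best arm, follows an informer if it sees one, otherwise guesses as after (4), and then echoes. It attains both bounds with $w$ concentrated on the best arm. So the global agent can gain at least $cH\,\mathrm{Reg}(w)$ by deviating.

By Lemma C.2, an $\epsilon$-Nash equilibrium is a $3\epsilon$-Nash equilibrium of the limit game. It therefore has $\mathrm{Reg}(w)\le C\epsilon/H$. Apply Lemma C.1 with $\tau=C'\ell\epsilon/H\le1$, for a sufficiently large constant $C'$. This gives

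$$N\ge\frac{cKd}{p\tau^2}\ge\frac{cH^3S_g^2A_g}{\ell^2\epsilon^2}.\tag{5}$$

### C.5 Hardness of Learning the Local Kernel

**Construction.** Take $\beta=1/(1000\ell)$ and a small absolute constant $\lambda\le0.01$, fixed in Step 3. The scouts now start at the root of a binary tree of depth $q=\lfloor\log_2(S_l/8)\rfloor$. Let

$$Z=\Big\lfloor\frac{S_g-10}4\Big\rfloor,\qquad K=2^qA_l,\qquad d=\lfloor S_l/4\rfloor,\qquad p=\frac{\beta\lambda}{kH^2}.$$

The arms of each group are the leaf–action pairs. Scouts have $2d$ signal states and two *messenger* states, one for each sign. Play has three phases before the recall game.

1. **Exploration.** The global state starts at a uniform pair $(z,y)$. Regardless of its action, the global agent moves to decode$(z)$ with probability $1/H$ per step. Meanwhile each scout descends the tree, its action selecting a child. A scout at a leaf leaves it with probability $1/H$ per step. On leaving:
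   - with probability $\beta\lambda/(kH)$, it moves to a $y$-signal from its chosen arm in group $z$;
   - with probability $(1-\beta)\lambda/(kH)$, it becomes a messenger, whose sign is $y$ with probability $0.9$ and $-y$ otherwise;
   - in all other cases it becomes blank.
2. **Decoding.** The state decode$(z)$ lasts one step and does not record $y$. Each scout holding a signal becomes a messenger, with a sign chosen by its action. Scouts still in the tree become blank. The next global state is wait$(z)$.
3. **Waiting.** Local states are frozen. At each step the global agent either stays, or starts the recall game in a mode $e$ of its choice.

Outside the recall game, $r_l=0$ and $r_g=(W_0+W_1/2)/H$. The construction uses at most $S_g$ global states and $3S_l/4+11\le S_l$ local states. Each query can again be answered with at most one pull.

**Step 1: a stopping problem.** We work in the limit game. Let $T\ge1$ be the length of the exploration phase, which is independent of $(z,y)$. Given $(z,y,T)$, the samples in the waiting phase are i.i.d., with some law $\mu_y$. Each sampled agent is a messenger with probability $\varphi/k$, where

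$$\varphi=\varphi(T)=\frac{\lambda}{2H}\big(1-\gamma^{\max\{T-q,0\}}\big).$$

This probability does not depend on the policies. The sign of a messenger, multiplied by $y$, has mean

$$\alpha_{z,y}=0.8(1-\beta)+\beta\chi_{z,y}.$$

Here $\chi_{z,y}\in[-1,1]$ is the mean of $y$ times a decoded sign. It does not depend on $T$, because neither the time nor the manner of leaving a leaf depends on actions.

Let $w_{z,y}$ be the law of the arm that a scout uses when leaving, and let $w_z=(w_{z,+}+w_{z,-})/2$. These laws are determined by $\pi_l$. By (4),

$$\tfrac12(\chi_{z,+}+\chi_{z,-})\le\sum_uw_z(u)\|\theta_{z,u}\|.\tag{6}$$

Some policy $\pi_l^*\in\Pi_l$ attains $\chi_{z,+}=\chi_{z,-}=\max_u\|\theta_{z,u}\|$ for every $z$.

Call a waiting-phase sample *regular* if it contains at most $\ell$ informers and messengers in total. An agent is one of these with probability at most $1/(2k)$. So a sample is irregular with probability at most $2^{-\ell-1}/(\ell+1)!\le e^{-\ell}$.

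Modify the limit game by forcing the global agent to stay on irregular samples. This changes each value by at most $\sum_t\gamma^tte^{-\ell}\le H^2e^{-\ell}\le\epsilon$. From now on $\bar J$ is the modified value, and sums over samples $o$ range over regular samples. An $\epsilon$-Nash equilibrium of the true game is a $5\epsilon$-Nash equilibrium for $\bar J$.

Fix $(z,T)$, and write $\pi_g(e\mid o)$ for the probability of starting mode $e$. Put

$$D_y=1-\gamma+\gamma\sum_{o,e}\mu_y(o)\pi_g(e\mid o).$$

The expected discounted number of waiting steps is $1/D_y$. Define

$$U_y=\sum_{o,e}\frac{\mu_y(o)}{D_y}\pi_g(e\mid o)\big(ye-\tfrac12\big),$$

$$\Lambda_y=\sum_{o,e}\frac{\mu_y(o)}{D_y}\pi_g(e\mid o)\big(W_0+W_1ye-W_{y,e}(\pi_g)\big)\ge0.$$

Waiting begins at time $T+1$, and staying forever has value $W_0+W_1/2$. Hence

$$\bar J(\pi)=W_0+W_1/2+\mathbb E_{z,y,T}\big[\gamma^{T+2}(W_1U_y-\Lambda_y)\big].\tag{7}$$

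**Step 2: a dominant global policy.** Let $\Sigma(o)$ be the sum of the messengers' signs in $o$. Define $\pi_g^\circ$ to start mode $\operatorname{sgn}\Sigma(o)$ if $\Sigma(o)\ne0$, to stay otherwise, and to echo in the recall game. Write $a^\circ(o)$ for its waiting action and $U_y^\circ$ for its value of $U_y$. A sample contains a messenger with probability at most $\varphi$, so $|U_y^\circ|\le\frac32\varphi H\le\lambda$.

**Lemma C.4.** *The loss $L(\pi_g,\pi_l)=\bar J(\pi_g^\circ,\pi_l)-\bar J(\pi_g,\pi_l)$ is nonnegative. Moreover, $L(\pi_g,\pi_l')\le9L(\pi_g,\pi_l)$ for all $\pi_g,\pi_l,\pi_l'$.*

*Proof.* Fix $(z,T)$. Let $\mu_y^*$ be the sample law obtained by making the informer types unbiased and setting $\alpha_{z,y}=0.8$. It does not depend on $\pi_l$, and $\mu_+^*(o)=9^{\Sigma(o)}\mu_-^*(o)$.

Each informer or messenger contributes a factor in $[1-\beta,1+9\beta]$ to $\mu_y(o)/\mu_y^*(o)$. For a regular sample, the ratio is therefore within a factor $e^{0.01}$ of $1$.

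Define $D^*$ like $D_y$, but using $\mu^*_y$ and only messenger-free samples. It depends on neither $y$ nor $\pi_l$. The omitted samples have mass at most $\varphi\le0.01(1-\gamma)$, so $D_y$ is within a factor $e^{0.01}$ of $D^*$. Consequently,

$$e^{-0.02}\,\frac{\mu_y^*(o)}{D^*}\le\frac{\mu_y(o)}{D_y}\le e^{0.02}\,\frac{\mu_y^*(o)}{D^*}.\tag{8}$$

Set $Q_y(e)=ye-\frac12$ and $Q_y(\text{stay})=\gamma U_y^\circ$. Subtracting the one-step equations for $U_y^\circ$ and $U_y$ gives

$$U_y^\circ-U_y=\sum_o\frac{\mu_y(o)}{D_y}\sum_a\pi_g(a\mid o)\big[Q_y(a^\circ(o))-Q_y(a)\big].$$

For each $o$, average the bracket over $y$ with weights proportional to $\mu_y(o)/D_y$. Staying is worth at most $0.01$ in absolute value. There are two cases.

- If $\Sigma(o)=0$, then (8) shows that the mean of $y$ is at most $0.02$ in absolute value. Starting either mode is worth at most $-0.48$.
- If $\Sigma(o)\ne0$, the odds in favor of $y=\operatorname{sgn}\Sigma(o)$ are at least $9e^{-0.04}>8$. Starting that mode is worth at least $7/9-1/2$, and starting the other has negative worth.

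In both cases the averaged bracket lies in $[1/4,2]$ for every $a\ne a^\circ(o)$. So $\mathbb E_y[U_y^\circ-U_y]$ lies between $\frac14e^{-0.02}$ and $2e^{0.02}$ times

$$\sum_o\frac{\mu_+^*(o)+\mu_-^*(o)}{2D^*}\big(1-\pi_g(a^\circ(o)\mid o)\big).$$

This last quantity does not depend on $\pi_l$. By (8), $\Lambda_y$ is also within a factor $e^{0.02}$ of a nonnegative quantity independent of $\pi_l$, and it vanishes for $\pi_g^\circ$. Substitute into (7) and use $8e^{0.04}<9$. ∎

Now let $(\pi_g,\pi_l)$ be a $5\epsilon$-Nash equilibrium for $\bar J$. Then $L(\pi_g,\pi_l)\le5\epsilon$, so $L(\pi_g,\pi_l^*)\le45\epsilon$. It follows that

$$\bar J(\pi_g^\circ,\pi_l^*)\le\bar J(\pi_g,\pi_l^*)+45\epsilon\le\bar J(\pi_g,\pi_l)+50\epsilon\le\bar J(\pi_g^\circ,\pi_l)+50\epsilon.\tag{9}$$

**Step 3: the value of accurate messages.** We still need to rule out that the scouts profit from being accurate for one value of $y$ at the expense of the other.

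**Lemma C.5.** *If $\lambda$ is a sufficiently small absolute constant, then $U_y^\circ=F_T(\alpha_{z,y})$, where $F_T$ is concave on $[-1,1]$ and $F_T'\ge\varphi H/8$.*

*Proof.* Let $\psi_i$ be the probability that a sample is regular and contains exactly $i$ messengers. It does not depend on $z$, $y$ or $\pi_l$. We have $\psi_i\le\varphi^i/i!$. Counting only samples without informers gives $\psi_1\ge\varphi/2$, and $\psi_2\ge\varphi^2/8$ when $k\ge2$.

For a sum $\Sigma$ of $i$ independent signs of mean $\alpha$, put

$$f_i(\alpha)=\mathbb E\big[\operatorname{sgn}\Sigma-\tfrac12\mathbb 1\{\Sigma\ne0\}\big],\qquad g_i(\alpha)=\Pr[\Sigma\ne0].$$

Then $F_T=f/D$, where $f=\sum_i\psi_if_i$ and $D=1-\gamma+\gamma\sum_i\psi_ig_i\in[1/H,2/H]$. Direct calculation gives

$$f_1=\alpha-\tfrac12,\qquad g_1=1,\qquad f_2=\alpha-(1+\alpha^2)/4.$$

By multilinearity in the means of the $i$ signs, the first two derivatives of $f_i$ and $g_i$ are at most $\frac32i^2$ in absolute value. Hence, with absolute implied constants,

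$$f'=\psi_1+O(\varphi^2),\qquad f''=-\psi_2/2+O(\varphi^3),\qquad D',D''=O(\varphi^2).$$

Also $|F_T|\le\lambda$. Therefore $DF_T'=f'-F_TD'=\psi_1+O(\varphi^2)$. For small $\lambda$, this gives $\varphi H/8\le F_T'\le\lambda$. Differentiating once more,

$$DF_T''=f''-2F_T'D'-F_TD''=-\psi_2/2+O(\lambda\varphi^2).$$

This is nonpositive for $k\ge2$ and small $\lambda$. For $k=1$, the function $F_T$ is affine. ∎

**Step 4: conclusion.** Apply Jensen's inequality to the two values of $y$, and then use (6) and the bound on $F_T'$. By (7),

$$\bar J(\pi_g^\circ,\pi_l^*)-\bar J(\pi_g^\circ,\pi_l)\ge W_1\,\mathbb E\big[\gamma^{T+2}\varphi(T)H/8\big]\,\beta\,\mathrm{Reg}(w).$$

The expectation is at least $c$. Indeed, $q\le2\ell\le H/2$, and the event $H\le T\le2H$ has probability at least $c$. Since $W_1\ge c\beta H$, inequality (9) shows that every $\epsilon$-Nash equilibrium has

$$\mathrm{Reg}(w)\le C\ell^2\epsilon/H.$$

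Apply Lemma C.1 with $\tau=C'\ell^3\epsilon/H\le1$, for a sufficiently large constant $C'$. This gives

$$N\ge\frac{cZKd}{p\tau^2}\ge\frac{c\,kH^4S_gS_l^2A_l}{\ell^5\epsilon^2}.\tag{10}$$

In both families, the size conditions of Lemma C.1 follow from the hypotheses of Theorem 4.4. The learner must succeed on both, so (5) and (10) both hold. Averaging them proves the theorem. ∎

## D Limitations and Future Work

Like the main theorem of [1], our results concern sample complexity. The planning step uses no samples, but we do not give a polynomial-time implementation.

The lower bound requires $k\le H$ and a large population. For $k>H$ we do not know the optimal replacement for $\kappa$. The second term of the lower bound also uses deviations of the shared local policy, as in Definition 2.2, and we do not claim it for deviations by a single local agent.

Finally, the hard instances rely on the global agent being memoryless. It would be interesting to determine how much memory is needed to remove the factor $kH$.
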